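\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\QD}{Q_{\mathrm{DRO}}}
\newcommand{\bl}{\bar\lambda}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Rev}{\mathfrak{R}_{\mathrm{eval}}}
\newcommand{\Rle}{\mathfrak{R}_{\mathrm{learn}}}
\newcommand{\gap}{\mathrm{gap}}

\title{A Doubly Exponential Sample Threshold for KL-Robust Policy Evaluation and Learning with Continuous Treatment and Bounded Outcome Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust policy learning with a continuous treatment has been analysed for outcomes whose density is bounded and smooth in the dose. The resulting regret bound does not involve the radius $\eta$ of the Kullback--Leibler ambiguity set. We determine how the problem depends on this radius. Let the outcome lie in $[0,M]$ and have a density that is at most $b>1/M$, with $s\ge2$ bounded derivatives in the dose. Let the propensity be known and bounded below, and let policies prescribe interior doses. Put $\Lambda=(bM-1)e^{\eta+1}$. For all sample sizes $N$ and radii $\eta$ above fixed constants, we find the minimax evaluation error up to factors that depend on neither. The error is at best polylogarithmically small until $N$ reaches $\Lambda^4e^{3\Lambda/2}$. It then decays as $N^{-1/2}$, and beyond $\Lambda^{2s}e^{(s-1/2)\Lambda}$ as $N^{-s/(2s+1)}$. Well below the first threshold we obtain the exact leading constant. The same rate governs the regret of a $d$-dimensional linear policy class, at an effective sample size between $N/(d\log N)$ and $N/d$. The exponent $3/2$ is the same for every $s$, and it drops to $1$ when outcomes under the policy are observed directly.
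\end{abstract}

\section{Introduction}
A dosing rule learned in one population is often used in another. Leung, Huang, Li and Wu \cite{leung} guard against this by maximizing the worst-case mean outcome over a Kullback--Leibler (KL) ball of radius $\eta$. They assume that the outcome density is bounded above and three times differentiable in the dose. They propose a kernel inverse probability weighting (IPW) estimator, prove a central limit theorem for it, and state a regret bound in which $\eta$ does not appear. If such a bound held uniformly, additional robustness would require no additional data.

We show that under these assumptions the amount of data needed grows doubly exponentially with $\eta$. The mechanism has two parts. First, the density bound confines the inverse dual variable to $(0,\Lambda]$, where $\Lambda$ is proportional to $e^\eta$. A very bad outcome with probability about $e^{-\Lambda}$ therefore affects the robust value, while much rarer ones hardly do. Second, as a function of the dose, this probability may sit at the bottom of a parabola. Only doses within about $e^{-\Lambda/2}$ of the bottom are then informative, so about $e^{3\Lambda/2}$ observations are needed. The main work is to show that no distribution in the model is harder, even by a power of $\Lambda$.

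Our contributions, under the assumptions of Section~\ref{sec:background} and for $N$ and $\eta$ above fixed constants, are as follows.
\begin{enumerate}
\item We determine the minimax evaluation error up to constants, uniformly in $(N,\eta)$, with the exact constant well below the threshold (Theorem~\ref{thm:eval}). It is attained by projecting a kernel IPW distribution function onto the model and truncating the dual problem.
\item We bound the minimax regret by the same function, up to a logarithm in the effective sample size (Theorem~\ref{thm:learn}). For a fixed linear class, polynomial rates end at a sharp critical radius $\log\log N+O(1)$, and uniform consistency is possible exactly when $\eta=o(\log N)$ (Corollary~\ref{cor:phase}).
\item We show that the threshold is $\Lambda^3e^\Lambda$ when outcomes are observed directly. We also exhibit radii at which the estimator of \cite{leung}, with a compactly supported nonnegative kernel and bandwidth proportional to $N^{-1/5}$, has logarithmic error although a polynomial rate is attainable (Section~\ref{sec:compare}).
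\end{enumerate}

\subsection{Literature Review}
Kernel methods for continuous treatments without distribution shift are studied in \cite{kz,ai}, and Kim and Wang \cite{kim} give minimax lower bounds in that setting. For KL-robust learning with discrete treatments, Si et al.\ \cite{si} obtain the optimal rate $N^{-1/2}$ with a radius-free bound, and Kallus et al.\ \cite{kallus} give doubly robust methods. Both assume that outcome densities or probabilities are bounded \emph{below}. For robust continuous pricing, Xu et al.\ \cite{xu} obtain regret $\tilde O(N^{-s/(2s+1)})$ for $s=1,2$, assuming that the worst outcome has probability bounded below. The main text of \cite{leung} has no such assumption, and neither do we.

The closest work without a lower bound concerns direct sampling of arbitrary bounded outcomes. Duchi and Namkoong \cite{dn} prove lower bounds for robust risks using two-point distributions. Li \cite{li} shows that accuracy $\varepsilon$ under KL ambiguity takes a sample size exponential in $\eta M/\varepsilon$. The underlying amplification of rare events is also noted in \cite{arw}. We borrow two ideas found in \cite{li}: hiding a rare bad outcome, and restricting the dual variable. A density bound excludes the atoms used in those lower bounds and restores polynomial rates at each fixed radius. To our knowledge, the sample size at which these rates begin was not known, even for direct sampling.

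Our upper bound follows the modulus of continuity approach of Donoho and Liu \cite{dl}. Faster estimation near the zeros of a nonnegative function, and the special role there of smoothness two, are known from \cite{pr,rs}.

\section{Background}\label{sec:background}
\subsection{Notations and Assumptions}
We observe $N$ independent copies of $(X,A,Y)$, with covariate $X\in\mathcal X$, dose $A\in[0,1]$ and outcome $Y\in[0,M]$. The potential outcome at dose $a$ is $Y(a)$.

\begin{assumption}[Consistency and unconfoundedness]
$Y=Y(A)$, and for each $a$ the variable $Y(a)$ is independent of $A$ given $X$.
\end{assumption}
\begin{assumption}[Positivity]
The conditional density $f_0(a|x)$ of $A$ is known and is at least $\epsilon\in(0,1]$.
\end{assumption}
\begin{assumption}[Bounded smooth density]
Given $X=x$, the variable $Y(a)$ has a density $f(y|a,x)\le b$, where $bM>1$. For an integer $s\ge2$, this density is $s$ times continuously differentiable in $a$, with $|\partial_a^kf|\le L$ for $1\le k\le s$ and some $L>0$.
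\end{assumption}

Let $\mathcal P$ be the set of distributions satisfying these assumptions. The setting of \cite{leung} is $s=3$. Our lower bounds use the uniform propensity, so they also meet the smoothness condition that \cite{leung} places on $f_0$. Policies are measurable maps from $\mathcal X$ to $I=[1/4,3/4]$. We assume the usual measurability of suprema and selections.

\emph{We measure outcomes in units of $M-1/b$.} Thus from now on $M=1+1/b$, and
\[
\Lambda=(bM-1)e^{\eta+1}=be^{\eta+1}.
\]
The first expression does not depend on the unit. Positive constants $c,C,n_0,\eta_0$ depend only on $(b,L,s,\epsilon)$, and $c,C$ may change from line to line.

\subsection{Problem Setup}
We identify a law with its distribution function. For a bounded law $F$, put $W_F(\lambda)=\E_Fe^{-\lambda Y}$. The duality theorem of Hu and Hong \cite{hh}, written with $\lambda=1/\alpha$ for their dual variable $\alpha$, states that
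\begin{equation}\label{eq:dual}
Q(F):=\inf_{\KL(R\|F)\le\eta}\E_RY=\sup_{\lambda>0}\phi_F(\lambda),
\qquad \phi_F(\lambda)=-\frac{\log W_F(\lambda)+\eta}{\lambda}.
\end{equation}
Let $\cF$ be the set of laws on $[0,M]$ with density at most $b$. The law $F_\pi$ of $Y(\pi(X))$ belongs to $\cF$, and the robust value of $\pi$ is $\QD(\pi)=Q(F_\pi)$. For a given policy $\pi$ and a given class $\Pi$, the minimax risks are
\[
\Rev=\inf_{\hat Q}\sup_{\mathcal P}\E|\hat Q-\QD(\pi)|,\qquad
\Rle=\inf_{\hat\pi}\sup_{\mathcal P}\E\Big[\sup_{\pi\in\Pi}\QD(\pi)-\QD(\hat\pi)\Big].
\]

\begin{definition}\label{def:rate}
For an effective sample size $n$, let $\lambda_n$ solve $\lambda^4e^{3\lambda/2}=n$, so that $\lambda_n\sim\frac23\log n$. Put
\begin{gather*}
\bl=\min\{\lambda_n,\Lambda\},\qquad \rho=\bl^{-2}e^{-\bl},\qquad \nu=\rho/\bl,\qquad m=n/\bl,\\
\tau=\max\big\{(m\rho^{3/2})^{-1/2},\,(m\rho^{1+1/s})^{-s/(2s+1)}\big\},\\
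H(\lambda)=\int_\lambda^\Lambda\frac{\log(\Lambda/u)}{u^2}\,du=\frac{\log(\Lambda/\lambda)-1}{\lambda}+\frac1\Lambda .
\end{gather*}
The rate is $\cE(n,\eta)=\min\{1,\,H(\bl)+\tau\bl^{-3}\}$.
\end{definition}

We have $m\rho^{3/2}\ge1$, with equality if $\bl=\lambda_n$. Hence, once $\bl\ge1$, we have $\tau\le1$, and $\tau=1$ whenever $\bl<\Lambda$. With
\[
n_1=\Lambda^4e^{3\Lambda/2},\qquad n_2=\Lambda^{2s}e^{(s-1/2)\Lambda},
\]
substitution gives
\begin{equation}\label{eq:regimes}
\cE(n,\eta)=\begin{cases}
\min\{1,\,H(\lambda_n)+\lambda_n^{-3}\}, & n\le n_1,\\[3pt]
\Lambda^{-1}e^{3\Lambda/4}\,n^{-1/2}, & n_1\le n\le n_2,\\[3pt]
\Lambda^{-\frac{3s+1}{2s+1}}\,e^{\frac{s+1}{2s+1}\Lambda}\,n^{-\frac{s}{2s+1}}, & n\ge n_2.
\end{cases}
\end{equation}
For $s=2$ the middle range is a single point.

\section{Distributionally Robust Policy Evaluation}
\subsection{The Estimation of $\QD(\pi)$}\label{sec:est}
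Split $[-1/4,1/4)$ into equal half-open intervals $I_1,\dots,I_s$. Let $K$ be constant on each and zero elsewhere, with $\int K=1$ and $\int u^kK(u)du=0$ for $1\le k<s$. This linear system is invertible, because a polynomial of degree less than $s$ that integrates to zero on every $I_j$ has $s$ roots. Write $K_h=K(\cdot/h)/h$, and take $n=N$ in Definition~\ref{def:rate}.

\begin{enumerate}
\item With $h=\min\{\rho^{1/2},(\rho/m)^{1/(2s+1)}\}$, compute
\[
\hat F_\pi(t)=\frac1N\sum_{i=1}^N\frac{K_h(A_i-\pi(X_i))}{f_0(A_i|X_i)}\mathbf 1\{Y_i\le t\}.
\]
\item Let $\tilde F_\pi$ minimize $D(G,(\hat F_\pi)_+)$ over the compact set of $G\in\cF$, where
\[
D(F,G)^2=\frac1\nu\int_0^M\big(\sqrt{F(t)+\nu}-\sqrt{G(t)+\nu}\big)^2w(t)\,dt,\qquad w(t)=\frac{\bl}{(1+\bl t)^4}.
\]
\item Define the truncated value $\bar Q(F)=\max_{0<\lambda\le\bl}\phi_F(\lambda)$. Return $\hat Q=\bar Q(\tilde F_\pi)+H(\bl)/2$ if $H(\bl)<1$, and $\hat Q=1/2$ otherwise.
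\end{enumerate}

\subsection{The Statistical Property of $\hat Q$}
\begin{theorem}\label{thm:eval}
For every policy $\pi$ with values in $I$, every $N\ge n_0$ and every $\eta\ge\eta_0$,
\[
c\,\cE(N,\eta)\le\Rev\le C\,\cE(N,\eta).
\]
If $N\to\infty$ and $\eta$ varies so that $N=o(n_1)$, then
\[
\Rev=\big(\tfrac12+o(1)\big)\min\{1,H(\lambda_N)\}.
\]
The estimator $\hat Q$ attains both upper bounds.
\end{theorem}

In particular, no estimator has worst-case error below $c(\log N)^{-3}$ until $N$ reaches $n_1$, which is doubly exponential in $\eta$. More derivatives improve the eventual rate but do not change $n_1$. For $s=3$, the error has order $\Lambda^{-10/7}e^{4\Lambda/7}N^{-3/7}$ once $N\ge\Lambda^6e^{5\Lambda/2}$. Between the two thresholds the rate is root-$N$, although the target is a pointwise nonparametric functional.

\section{Distributionally Robust Policy Learning}
\subsection{The Estimation of the Optimal Policy}
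Let $\Pi$ have pseudo-dimension at most $d\ge1$. This means that the sets $\{(x,u):u<\pi(x)\}$, $\pi\in\Pi$, have VC dimension at most $d$. Compute $\tilde F_\pi$ as in Section~\ref{sec:est}, now with $n=N/(d\log N)$. Let $\hat\pi$ maximize $\bar Q(\tilde F_\pi)$ over $\Pi$ to within $\tau\bl^{-3}$.

\subsection{The Statistical Property of $\hat\pi$}
\begin{definition}
The class $\Pi$ is $d$-rich if there are $x_1,\dots,x_d\in\mathcal X$ such that $(\pi(x_1),\dots,\pi(x_d))$ takes every value in $I^d$ as $\pi$ ranges over $\Pi$.
\end{definition}
The linear class $\{x\mapsto\zeta^\top x:\zeta\in I^d\}$ on the probability simplex of $\mathbb R^d$ is $d$-rich and has pseudo-dimension $d$.

\begin{theorem}\label{thm:learn}
Let $\eta\ge\eta_0$ and $N\ge3$.
\begin{enumerate}
\item[(a)] If $\Pi$ has pseudo-dimension at most $d$ and $n=N/(d\log N)\ge n_0$, then the expected regret of $\hat\pi$ is at most $C\cE(n,\eta)$ throughout $\mathcal P$.
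\item[(b)] If $\Pi$ is $d$-rich and $n=N/d\ge n_0$, then $\Rle\ge c\,\cE(n,\eta)$.
\end{enumerate}
In each part, if $n\to\infty$ and $n=o(n_1)$, the bound can be replaced by $(1+o(1))\min\{1,H(\lambda_n)\}$.
\end{theorem}

\begin{corollary}\label{cor:phase}
Fix a $d$-rich class of pseudo-dimension $d$, and let $N\to\infty$ with $\eta=\eta_N\ge\eta_0$.
\begin{enumerate}
\item[(a)] If $\Lambda=\beta\log N$ with fixed $\beta\in(0,2/3)$, then both risks equal $N^{-r+o(1)}$, where
\[
r=\min\Big\{\frac12-\frac{3\beta}4,\ \frac{s-(s+1)\beta}{2s+1}\Big\}>0.
\]
\item[(b)] If $\Lambda=\beta\log N$ with fixed $\beta>2/3$, then
\[
\Rle\sim2\Rev\sim\frac{\frac32\log(3\beta/2)-\frac32+1/\beta}{\log N}.
\]
\item[(c)] If $\eta/\log\log N\to\infty$, then $\Rle\sim2\Rev\sim\min\{1,\,3\eta/(2\log N)\}$.
\item[(d)] Each risk tends to zero if and only if $\eta=o(\log N)$.
\end{enumerate}
\end{corollary}

The critical radius is therefore
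\[
\eta_{\mathrm{crit}}=\log\log N+\log\frac{2}{3e(bM-1)}.
\]
By part (d), no regret bound whose constants depend only on the model parameters and $d$ can vanish uniformly in $\eta$. The radius-free reading of Theorem~3 and Corollary~4 of \cite{leung} thus needs more than the assumptions in their main text. Their proof uses a quantile comparison that requires a lower bound on the outcome density, and their appendix adds a further hypothesis. Their central limit theorem concerns a fixed distribution and radius, and is not contradicted.

\section{Comparisons}\label{sec:compare}
\paragraph{Continuous versus discrete.}
With a discrete treatment, outcomes can be observed at exactly the prescribed treatment. The next result isolates the effect of this difference.

\begin{proposition}\label{prop:direct}
Suppose we observe $N\ge n_0$ independent draws from an unknown $F\in\cF$, and $\eta\ge\eta_0$. Let $\bl$ be the smaller of $\Lambda$ and the solution of $\lambda^3e^\lambda=N$, and put $\tau=(\bl^3e^{\bl}/N)^{1/2}$. The minimax expected absolute error for $Q(F)$ lies between constant multiples of $\min\{1,H(\bl)+\tau\bl^{-3}\}$.
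\end{proposition}

The threshold is now $\Lambda^3e^\Lambda$. Up to powers of $\Lambda$, a continuous treatment raises it to the power $3/2$.

\paragraph{Projection versus direct plug-in.}
The estimator $\hat Q^h_{\mathrm{DRO}}(\pi)$ of \cite{leung} applies $Q$ to the empirical law of the outcomes, with normalized weights proportional to $K_h(A_i-\pi(X_i))/f_0(A_i|X_i)$.

\begin{proposition}\label{prop:plugin}
Let this estimator use a bounded nonnegative kernel supported in $[-1,1]$, and $h=c_hN^{-1/5}$ with $c_h>0$ fixed. Let $\Lambda=\beta\log N$ with fixed $\beta>2/5$. There are $c_\beta>0$ and a sequence of distributions in $\mathcal P$ under which
\[
\QD(\pi)-\hat Q^h_{\mathrm{DRO}}(\pi)\ge c_\beta/\log N
\]
with probability tending to one.
\end{proposition}

For $2/5<\beta<2/3$, the estimator $\hat Q$ has polynomially small error by Theorem~\ref{thm:eval}. Proposition~\ref{prop:plugin} does not cover bandwidths whose constant is tuned to the radius or to the data.

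\section{Conclusion, Limitation and Future Work}
\paragraph{Conclusion.}
When the outcome density is bounded above but not below, KL-robust evaluation and learning become polynomially accurate only after a sample size that is doubly exponential in the radius. Equation~\eqref{eq:regimes} gives the evaluation error on both sides of that threshold.

\paragraph{Future Work and Limitations.}
The learning bounds differ by a factor $\log N$ in the effective sample size. We do not track $n_0$ and $\eta_0$, and we do not treat small radii, boundary doses or unknown propensities. The procedures use $b$, $M$ and $s$, and we make no claim about their computational cost. The hard distributions depend on $N$ and $\eta$ and have a gap in their support. It would be useful to know how the threshold changes under shape constraints that exclude such gaps.

\begin{thebibliography}{99}
\bibitem{ai} C.~Ai, Y.~Fang and H.~Xie. Data-driven policy learning for continuous treatments. arXiv:2402.02535, 2024.
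\bibitem{arw} E.~Aigner-Horev, D.~Rosenberg and R.~Weiss. The sample complexity of distributionally robust PAC learning under Cressie--Read divergences. arXiv:2608.04686, 2026.
\bibitem{bbl} S.~Boucheron, O.~Bousquet and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9, 2005.
\bibitem{dl} D.~Donoho and R.~Liu. Geometrizing rates of convergence, II. \emph{Annals of Statistics}, 19, 1991.
\bibitem{dn} J.~Duchi and H.~Namkoong. Learning models with uniform performance via distributionally robust optimization. \emph{Annals of Statistics}, 49, 2021.
\bibitem{hh} Z.~Hu and L.~J.~Hong. Kullback--Leibler divergence constrained distributionally robust optimization. \emph{Optimization Online}, 2013.
\bibitem{kallus} N.~Kallus, X.~Mao, K.~Wang and Z.~Zhou. Doubly robust distributionally robust off-policy evaluation and learning. \emph{ICML}, 2022.
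\bibitem{kz} N.~Kallus and A.~Zhou. Policy evaluation and optimization with continuous treatments. \emph{AISTATS}, 2018.
\bibitem{kim} S.-J.~Kim and K.~Wang. Estimating continuous treatment effects with two-stage kernel ridge regression. arXiv:2604.13410, 2026.
\bibitem{leung} C.~H.~Leung, Y.~Huang, Y.~Li and Q.~Wu. Distributionally robust policy evaluation and learning for continuous treatment with observational data. \emph{AAAI}, 2025. arXiv:2501.10693.
\bibitem{li} Y.~Li. Sample average approximation for distributionally robust optimization with $\phi$-divergences. arXiv:2604.10855, 2026.
\bibitem{pr} T.~Patschkowski and A.~Rohde. Adaptation to lowest density regions with application to support recovery. \emph{Annals of Statistics}, 44, 2016.
\bibitem{rs} K.~Ray and J.~Schmidt-Hieber. Minimax theory for a class of non-linear statistical inverse problems. \emph{Inverse Problems}, 32, 2016.
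\bibitem{si} N.~Si, F.~Zhang, Z.~Zhou and J.~Blanchet. Distributionally robust batch contextual bandits. \emph{Management Science}, 69, 2023.
\bibitem{xu} M.~Xu, X.~Yin, Y.~Zhang, Y.~Han, H.~Shen and C.~Chen. Doubly robust distributionally robust offline contextual pricing. arXiv:2610.30957, 2026.
\end{thebibliography}

\appendix
\section{Proofs}
\subsection{Auxiliary Results}
By the choice of $n_0$ and $\eta_0$, we may assume that $\bl$ and $\eta$ exceed any fixed constant. Except in Lemma~\ref{lem:pilot}, this subsection uses only the following facts about $\bl$ and $\tau$: $\bl\le\Lambda$, $0<\tau\le1$, and $\tau=1$ if $\bl<\Lambda$. Put
\[
\bar\ell=\log(\Lambda/\bl),\qquad \gamma=\bl\min\{1,\bar\ell\},\qquad \Gamma=\bl^{-3}\sqrt{1+\bl\bar\ell}.
\]
We have $\bl H(\bl)=\bar\ell-1+e^{-\bar\ell}$. For $\ell\ge0$, the function $\ell-1+e^{-\ell}$ lies between $\ell\min\{1,\ell\}/3$ and $\ell^2/2$. Therefore
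\begin{equation}\label{eq:H}
\frac{\gamma\bar\ell}{3\bl^2}\le H(\bl)\le\frac{\bar\ell^2}{2\bl},
\qquad
\Gamma\le\begin{cases}2\bl^{-3},&\gamma\le1,\\ 6H(\bl)/\gamma,&\gamma\ge1.\end{cases}
\end{equation}

By \eqref{eq:dual}, $Q$ is convex under mixtures, monotone for the stochastic order, and equivariant under translations. Let $U$ be uniform on $[1,M]$. It has density $b$ and stochastically dominates every $F\in\cF$. The uniform law on $[1,1+e/\Lambda]$ has divergence $\eta$ from $U$, so
\begin{equation}\label{eq:range}
0\le Q(F)\le Q(U)\le1+2/\Lambda\qquad(F\in\cF).
\end{equation}

\paragraph{Auxiliary Result 1: The slope of the dual objective.}
Let $\E_\lambda$ denote expectation under the tilted law $e^{-\lambda y}dF(y)/W_F(\lambda)$.

\begin{lemma}\label{lem:slope}
Let $F\in\cF$, $\lambda>0$ and $z=\log\big(b/(\lambda W_F(\lambda))\big)$. Then $z>0$, and $z\le\lambda+1$ if $\lambda\ge b$. Moreover,
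\begin{equation}\label{eq:slope}
\eta-\lambda M\le\lambda^2\phi_F'(\lambda)\le\log(\Lambda/\lambda)-\E_\lambda(z-\lambda Y)_+ .
\end{equation}
Consequently $0\le Q(F)-\bar Q(F)\le H(\bl)$.
\end{lemma}
\begin{proof}
The bounds on $z$ follow from
\[
b/\lambda>W_F(\lambda)\ge W_U(\lambda)=(b/\lambda)e^{-\lambda}(1-e^{-\lambda/b}).
\]
Differentiation gives
\[
\lambda^2\phi_F'(\lambda)=\eta+\log W_F(\lambda)+\lambda\E_\lambda Y=\log(\Lambda/\lambda)-1+\E_\lambda(\lambda Y-z).
\]
The middle expression is at least $\eta-\lambda M$. The tilted density is at most $be^{-\lambda y}/W_F(\lambda)=\lambda e^{z-\lambda y}$. So the event $\{\lambda Y-z>u\}$ has tilted probability at most $e^{-u}$, and $\E_\lambda(\lambda Y-z)_+\le1$. This proves \eqref{eq:slope}. In particular $\phi_F'(\lambda)\le\lambda^{-2}\log(\Lambda/\lambda)$, which is negative beyond $\Lambda$. Integrating from $\bl$ gives the last claim.
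\end{proof}

The subtracted term in \eqref{eq:slope} is what makes the upper bound sharp. It says that a law with a large dual optimizer cannot have much tilted mass at low outcomes, and this limits the variance.

\paragraph{Auxiliary Result 2: A modulus of continuity.}
\begin{lemma}\label{lem:modulus}
For $F,G\in\cF$ and $D=D(F,G)$, we have $|\bar Q(F)-\bar Q(G)|\le C\Gamma(D+D^2)$.
\end{lemma}
\begin{proof}
Let $\lambda$ maximize $\phi_F$ on $(0,\bl]$. Then $\phi_F'(\lambda)\ge0$. The left side of \eqref{eq:slope} gives $\lambda\ge\min\{\bl,\eta/M\}\ge\max\{1,b\}$. Write
\[
W=W_F(\lambda),\quad W_2=W_F(3\lambda/2),\quad \ell=\log(\Lambda/\lambda),\quad g=\bl-\lambda,\quad r=\bl/\lambda\le1+g.
\]
Using $\log x\le x-1$ and integrating by parts,
\[
\bar Q(F)-\bar Q(G)\le\frac1\lambda\log\frac{W_G(\lambda)}{W}\le\frac1W\int_0^M(G-F)(t)\,e^{-\lambda t}dt.
\]
Put $\xi=\sqrt{G+\nu}-\sqrt{F+\nu}$, so that $G-F=2\xi\sqrt{F+\nu}+\xi^2$ and $\int\xi^2w=\nu D^2$. We also have
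\[
\frac1{w(t)}\le\frac{r^4(1+\lambda t)^4}{\bl}\le\frac{Cr^4e^{\lambda t/2}}{\bl},
\qquad
\int_0^M(F+\nu)e^{-3\lambda t/2}dt\le\frac{W_2+\nu}{\lambda}.
\]
Bound the term $\xi^2$ directly and the term $2\xi\sqrt{F+\nu}$ by Cauchy--Schwarz. This yields
\begin{equation}\label{eq:cs}
\bar Q(F)-\bar Q(G)\le\frac{Cr^4}{\bl}(D+D^2)\Big(\frac{\sqrt{\nu W_2}}{W}+\frac\nu W\Big).
\end{equation}

Since $1/W=\lambda e^z/b$ and $z\le\lambda+1$, we have $\nu/W\le C\bl^{-2}e^{-g}$. For the other term, convexity gives $e^{-u/2}\le e^{-z/2}+(z-u)_+/z$ for all $u\ge0$. By \eqref{eq:slope} and $\phi_F'(\lambda)\ge0$,
\[
W_2/W=\E_\lambda e^{-\lambda Y/2}\le\min\{1,\ e^{-z/2}+\ell/z\}.
\]
If $z\le1$, then $e^zW_2/W\le e$. If $1\le z\le\lambda+1$, we use that $e^z/z$ is increasing. In both cases,
\[
e^zW_2/W\le C\big(e^{\lambda/2}+\ell e^\lambda/\lambda\big)\le Ce^\lambda\lambda^{-2}(1+\lambda\ell).
\]
Also $\lambda\ell=\lambda\bar\ell+\lambda\log r\le\bl\bar\ell+g$. Hence
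\[
\nu W_2/W^2\le C\bl^{-4}\,r\,e^{-g}(1+\bl\bar\ell+g).
\]
The right side of \eqref{eq:cs} is therefore at most $C\Gamma(D+D^2)(1+g)^5e^{-g/2}$, and $(1+g)^5e^{-g/2}$ is bounded. Exchanging $F$ and $G$ completes the proof.
\end{proof}

\paragraph{Auxiliary Result 3: Accuracy of the projected estimator.}
\begin{lemma}\label{lem:pilot}
With $n=N$, we have $\E D(\tilde F_\pi,F_\pi)^2\le C\tau^2$. If $\Pi$ has pseudo-dimension at most $d$ and $n=N/(d\log N)$, then $\E\sup_{\pi\in\Pi}D(\tilde F_\pi,F_\pi)^2\le C\tau^2$.
\end{lemma}
\begin{proof}
The choice of $h$ gives
\begin{equation}\label{eq:h}
(nh)^{-1}=\tau^2\nu,\qquad h^2\le\rho=\bl\nu,\qquad h^s\le\tau\bl\nu.
\end{equation}
The map $D$ obeys the triangle inequality, and $F_\pi\in\cF$. Thus
\[
D(\tilde F_\pi,F_\pi)^2\le4D((\hat F_\pi)_+,F_\pi)^2\le\frac4\nu\int_0^M\frac{(\hat F_\pi-F_\pi)^2}{F_\pi+\nu}\,w\,dt.
\]
Put $\sigma_\pi(t)=\tau(1+\bl t)\sqrt{\nu(F_\pi(t)+\nu)}$. Since $\int(1+\bl t)^2w(t)dt\le1$, it suffices to show that $(\hat F_\pi(t)-F_\pi(t))/\sigma_\pi(t)$ has bounded second moment. For the second claim we need this for its absolute supremum over $\pi$ and $t$.

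Fix $\pi$ and $t$, and let $\Psi(u)=\E\int_0^tf(y|\pi(X)+u,X)dy$ for $|u|\le1/4$. Then $\Psi\ge0$, $\Psi(0)=F_\pi(t)$, and $|\Psi^{(k)}|\le Lt$ for $1\le k\le s$. We have $\E\hat F_\pi(t)=\int K(u)\Psi(hu)du$. By Taylor's theorem and \eqref{eq:h}, the bias is at most $Cth^s\le C\sigma_\pi(t)$. Nonnegativity gives
\begin{equation}\label{eq:parabola}
\Psi(u)\le\Psi(u)+\Psi(-u)\le2F_\pi(t)+Ltu^2.
\end{equation}
For $n=N$, the variance is therefore at most
\[
\frac1{\epsilon nh}\int K(u)^2\Psi(hu)du\le\frac{C(F_\pi(t)+th^2)}{nh}\le C\sigma_\pi(t)^2.
\]
This proves the first claim.

For the second, attach to each observation an independent uniform variable $Z_i$ on $[0,1]$. Consider the sets
\[
S=\{Z\le\epsilon/f_0(A|X),\ A-\pi(X)\in hI_j,\ Y\le t\},
\]
indexed by $\pi,j,t$. By Sauer's lemma, they induce at most $\Sigma=s(4N+1)^d(2N+1)$ patterns on $2N$ points. Write $P$ and $P_N$ for the true and empirical measures. We use the relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem~5.1]{bbl} in the following form. With probability at least $1-8e^{-u}$, all the sets satisfy
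\[
|P_N(S)-P(S)|\le2\sqrt{\delta P(S)}+4\delta,\qquad\text{where }\delta=(\log\Sigma+u)/N.
\]
Here $\delta\le(C+u)/n$. It follows that
\[
T=\sup_S\frac{|P_N(S)-P(S)|}{\sqrt{P(S)/n}+1/n}
\]
satisfies $\E T^2\le C$. By \eqref{eq:parabola}, $P(S)\le Ch(F_\pi(t)+th^2)$. Now $\hat F_\pi(t)$ is the conditional expectation, given the data, of a linear combination of $s$ of the quantities $P_N(S)$. The coefficients are bounded by $C/h$. Hence, for all $\pi$ and $t$,
\[
|\hat F_\pi(t)-\E\hat F_\pi(t)|\le C\,\E[T|\text{data}]\Big(\sqrt{\frac{F_\pi(t)+th^2}{nh}}+\frac1{nh}\Big)\le C\,\E[T|\text{data}]\,\sigma_\pi(t).
\]
Jensen's inequality finishes the proof.
\end{proof}

\paragraph{Auxiliary Result 4: The effect of a rare bad outcome.}
Let $V$ be uniform on $[0,1/\bl]$. For $0\le v\le\bl$, define
\[
F_v=(v/\bl)V+(1-v/\bl)U,\qquad q(v)=Q(F_v).
\]
The law $F_v$ has density $v$ on $[0,1/\bl]$. The function $q$ is convex and nonincreasing. In particular,
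\begin{equation}\label{eq:convex}
q(v)-q(v+\kappa\Delta)\ge\kappa\,\big(q(v)-q(v+\Delta)\big)\qquad(0\le\kappa\le1).
\end{equation}

\begin{lemma}\label{lem:rare}
The following hold for any $\bl\ge2$, whether or not $\bl\le\Lambda$.
\begin{enumerate}
\item[(a)] $q(v)\ge1+1/\Lambda-ve^\Lambda/(b\Lambda)$.
\item[(b)] Let $\lambda$ exceed a constant depending on $b$, with $\lambda\le\min\{\Lambda-1,2\bl\}$. Put $\ell=\log(\Lambda/\lambda)$, $\theta=\min\{1,\ell/\lambda\}$ and $v=e^2b\,\theta e^{-\lambda}\bl/\lambda$. Then
\[
q(v)\le1+1/\Lambda-\min\{H(\lambda),\,1-1/\lambda\}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), insert $W_{F_v}(\Lambda)\le(be^{-\Lambda}+v)/\Lambda$ into $q(v)\ge\phi_{F_v}(\Lambda)$.

For (b), let $U_\lambda$ have density proportional to $e^{-\lambda y}$ on $[1,M]$. Its mean is at most $1+1/\lambda$. Put $x=\lambda/b$ and $k=\log x-1=\eta-\ell$. Then
\[
\KL(U_\lambda\|U)=k-\log(1-e^{-x})+\frac{x}{e^x-1}\le k+\frac{1+x}{e^x-1}\le k+\theta.
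\]
The last step holds for large $\lambda$, because $\lambda\le\Lambda-1$ implies $\theta\ge1/(2\lambda^2)$. The weight $p=v/\bl$ satisfies $\log(\theta/p)=\lambda+k-1\ge0$. So the law $R=\theta V+(1-\theta)U_\lambda$ has
\begin{align*}
\KL(R\|F_v)&=\theta\log\frac\theta p+(1-\theta)\log\frac{1-\theta}{1-p}+(1-\theta)\KL(U_\lambda\|U)\\
&\le\theta(\lambda+k-1)+(1-\theta)k+\theta=\theta\lambda+k\le\eta.
\end{align*}
Its mean is at most $\theta/(2\bl)+(1-\theta)(1+1/\lambda)\le1+1/\lambda-\theta$. This equals $1+1/\Lambda-H(\lambda)$ if $\theta=\ell/\lambda$, and $1/\lambda$ if $\theta=1$.
\end{proof}

\begin{lemma}\label{lem:pair}
There are $v_0\ge0$ and $\Delta>0$ such that
\[
\gap:=q(v_0)-q(v_0+\Delta)\ge c\min\{1,H(\bl)+\tau\bl^{-3}\},
\]
with the following further properties.
\begin{enumerate}
\item[(A)] If $\gamma\ge36$, then $v_0=0$, $\Delta\le e^2b\gamma^2e^{-\sqrt\gamma}\rho$, and $\gap\ge\min\{(1-3/\sqrt\gamma)H(\bl),\,1-1/\bl\}$.
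\item[(B)] If $\gamma<36$, then $c\rho\le v_0\le C\rho$ and $\Delta\le C\tau\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
(A) Take $\lambda=\bl+\sqrt\gamma$. This is admissible in Lemma~\ref{lem:rare}(b), since $\gamma\le\bl$ and $\gamma\le\bl\bar\ell\le\Lambda-\bl$. Let $\Delta$ be the resulting value of $v$. The bound on $\Delta$ follows from $\bl^2\theta\le\min\{\bl^2,\bl\bar\ell\}\le\gamma^2$. By \eqref{eq:H},
\[
H(\bl)-H(\lambda)\le\sqrt\gamma\,\bar\ell/\bl^2\le3H(\bl)/\sqrt\gamma.
\]
Together with $q(0)\ge1+1/\Lambda$, this gives the bound on the gap in (A). The first claim follows because $H(\bl)\ge\gamma^2/(3\bl^3)\ge\bl^{-3}$.

(B) Since $\bl$ is large, $\bar\ell<1$ and $\Lambda-\bl\le2\gamma\le72$. Thus $\rho$ is within constant factors of $\Lambda^{-2}e^{-\Lambda}$. By \eqref{eq:H}, $H(\bl)\le C\Lambda^{-3}$, and $H(\bl)=0$ unless $\tau=1$. So it suffices to obtain $\gap\ge c\tau\Lambda^{-3}$.

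Apply Lemma~\ref{lem:rare}(b) with $\lambda=\Lambda-1$. Here $\theta\le\lambda^{-2}$ and $H(\lambda)\ge\ell^2/(3\lambda)\ge1/(3\Lambda^3)$. We obtain $v_1\le C\rho$ with $q(v_1)\le1+1/\Lambda-1/(3\Lambda^3)$. For $v_0=b\Lambda^{-2}e^{-\Lambda}/6$, Lemma~\ref{lem:rare}(a) gives $q(v_0)\ge1+1/\Lambda-1/(6\Lambda^3)$. In particular $v_1>v_0$. Set $\Delta=\tau(v_1-v_0)$. By \eqref{eq:convex}, $\gap\ge\tau/(6\Lambda^3)$.
\end{proof}

\subsection{Proofs of Results in the Main Paper}
We first note that $n\to\infty$ and $n=o(n_1)$ imply $\gamma\to\infty$. Indeed, in that case $\bl=\lambda_n\to\infty$, and $\log(n_1/n)=4\bar\ell+\frac32\bl(e^{\bar\ell}-1)$ would be bounded along any subsequence on which $\gamma$ is bounded.

\subsubsection{Upper Bounds in Theorems~\ref{thm:eval} and~\ref{thm:learn}}
Lemmas~\ref{lem:modulus} and~\ref{lem:pilot}, with $\tau\le1$, give $\E|\bar Q(\tilde F_\pi)-\bar Q(F_\pi)|\le C\Gamma\tau$. In the learning problem the same holds with $\sup_{\pi\in\Pi}$ inside the expectation. By Lemma~\ref{lem:slope} and \eqref{eq:range},
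\[
\E|\hat Q-\QD(\pi)|\le\begin{cases}H(\bl)/2+C\Gamma\tau,&H(\bl)<1,\\ 1/2+2/\Lambda,&H(\bl)\ge1.\end{cases}
\]
For learning, every $\pi\in\Pi$ satisfies
\begin{align*}
Q(F_\pi)-Q(F_{\hat\pi})&\le H(\bl)+\bar Q(F_\pi)-\bar Q(F_{\hat\pi})\\
&\le H(\bl)+\tau\bl^{-3}+2\sup_{\pi'\in\Pi}|\bar Q(\tilde F_{\pi'})-\bar Q(F_{\pi'})|.
\end{align*}
So the expected regret is at most $\min\{1+2/\Lambda,\ H(\bl)+C\Gamma\tau\}$. By \eqref{eq:H}, both risks are at most $C\cE(n,\eta)$. When $\gamma\to\infty$, we have $\Gamma=o(H(\bl))$ and $\Lambda\to\infty$, which gives the exact constants. \qed

\subsubsection{Lower Bounds in Theorems~\ref{thm:eval} and~\ref{thm:learn}}
Take $n=N$ for evaluation and $n=N/d$ for learning. Let $v_0$ and $\Delta$ be as in Lemma~\ref{lem:pair}.

\emph{Construction.} For evaluation, fix $x_1\in\mathcal X$ and put $J=1$ and $a_1=\pi(x_1)$. For learning, fix $J\ge2$ equally spaced points $a_1,\dots,a_J$ of $I$. Constants in this construction may depend on $J$. Put $B=\min\{1,b,L,L/b\}$ and
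\[
\omega(a)=c_1\prod_{j=1}^J(a-a_j)^2.
\]
Choose $c_1>0$ so that $\omega$ and its first $s$ derivatives are at most $B/2$ in absolute value on $[0,1]$. There is $c_2>0$ with $\omega(a)\ge c_2\min_j(a-a_j)^2$.

Let $\psi$ be smooth with $\mathbf 1_{[-1/2,1/2]}\le\psi\le\mathbf 1_{[-1,1]}$, and put $r=C_1\Delta^{1/s}$. Choose $C_1$ so that $C_1^{-s}\max_{k\le s}\|\psi^{(k)}\|_\infty\le B/2$ and $c_2C_1^2\ge4$. Since $v_0+\Delta\le C\rho$ is small, we may assume that $v_0+\Delta\le B/2$, that $r\le1$, and that the intervals $[a_j-r,a_j+r]$ are disjoint. Since $s\ge2$, we have $c_2r^2/4\ge\Delta$. For $\sigma\in\{0,1,\dots,J\}$, define
\[
v^\sigma(a)=v_0+\omega(a)+\Delta\sum_{1\le j\le J,\ j\ne\sigma}\psi\Big(\frac{a-a_j}r\Big).
\]
Each $v^\sigma$ and its first $s$ derivatives are bounded by $B$. Let $P^\sigma$ be the law of $(A,Y)$ when $A$ is uniform and $Y(a)\sim F_{v^\sigma(a)}$. The potential outcomes can be realized as quantile transforms of one uniform variable independent of $(X,A)$, so the assumptions of Section~\ref{sec:background} hold. We have $v^\sigma\ge v_0$ and $v^0(a_j)=v_0+\Delta$. For $\sigma\ge1$,
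\begin{equation}\label{eq:sep}
v^\sigma(a_\sigma)=v_0,\qquad v^\sigma(a)\ge v_0+\Delta\quad\text{whenever }|a-a_\sigma|>r/2.
\end{equation}

\emph{Information.} The laws $P^\sigma$ and $P^0$ differ only in the probability of the low component, and only for $|a-a_\sigma|\le r$. This probability is at most $1/2$. Bound the KL divergence by the $\chi^2$ divergence, and use that $x^2/(c+x)$ increases in $x\ge0$. This gives
\[
n\,\KL(P^\sigma\|P^0)\le2m\int_{-r}^r\frac{\Delta^2\,du}{v_0+\Delta+c_2u^2}\le C\iota,
\qquad
\iota=m\Delta^2\min\Big\{\frac1{\sqrt{v_0+\Delta}},\ \frac{\Delta^{1/s}}{v_0+\Delta}\Big\}.
\]
In case (A), $m\rho^{3/2}=1$, so $\iota\le(\Delta/\rho)^{3/2}$. This is bounded, and it tends to zero as $\gamma\to\infty$. In case (B), the definition of $\tau$ gives
\[
\iota\le C\min\{m\tau^2\rho^{3/2},\ m\tau^{2+1/s}\rho^{1+1/s}\}=C.
\]

Put $\delta=\max_{\sigma\ge1}(n\,\KL(P^\sigma\|P^0)/2)^{1/2}$. Replacing $\Delta$ by $\kappa\Delta$, with $\kappa\le1$, multiplies $\iota$ by at most $\kappa$. By \eqref{eq:convex}, it multiplies the gap by at least $\kappa$. For $J\le2$, a constant $\kappa$ therefore achieves
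\begin{equation}\label{eq:hard}
\delta\le1/4,\qquad\gap\ge c\,\cE(n,\eta).
\end{equation}
If $\gamma\to\infty$, we keep $\kappa=1$. Then, for each fixed $J$,
\begin{equation}\label{eq:sharp}
\delta\to0,\qquad\gap\ge(1-o(1))\min\{1,H(\lambda_n)\}.
\end{equation}

\emph{Evaluation.} Let $X=x_1$ almost surely. Under $P^1$ and $P^0$ the robust values are $q(v_0)$ and $q(v_0+\Delta)$. By Pinsker's inequality, the two sample laws are within total variation distance $\delta$. The two risks of any estimator thus sum to at least $(1-\delta)\gap$, and $\Rev\ge(1-\delta)\gap/2$. Now apply \eqref{eq:hard} or \eqref{eq:sharp}.

\emph{Learning.} Let $X$ be uniform on the points $x_1,\dots,x_d$ that witness richness. Given $X=x_i$, use $P^{\sigma_i}$, where $\sigma_1,\dots,\sigma_d$ are independent and uniform on $\{1,\dots,J\}$. Since $F_v$ is affine in $v$,
\[
\QD(\pi)=q\Big(\frac1d\sum_{i=1}^dv^{\sigma_i}(\pi(x_i))\Big).
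\]
By richness, the optimal value is $q(v_0)$. Let $\kappa(\hat\pi)$ be the fraction of indices $i$ with $|\hat\pi(x_i)-a_{\sigma_i}|>r/2$. By \eqref{eq:sep} and \eqref{eq:convex}, the regret is at least $\kappa(\hat\pi)\gap$.

Fix $i$ and all coordinates other than $\sigma_i$. The divergence of the sample law with $\sigma_i=j$ from that with $\sigma_i=0$ is $(N/d)\KL(P^j\|P^0)\le2\delta^2$. The events $\{|\hat\pi(x_i)-a_j|\le r/2\}$, $1\le j\le J$, are disjoint. By Pinsker's inequality, the correct one has probability at most $1/J+\delta$ on average over $\sigma_i$. Hence
\[
\Rle\ge(1-1/J-\delta)\,\gap.
\]
Taking $J=2$ in \eqref{eq:hard} proves Theorem~\ref{thm:learn}(b). For the exact constant, use \eqref{eq:sharp} and then let $J\to\infty$. \qed

\subsubsection{Proof of Corollary~\ref{cor:phase}}
All three effective sample sizes are $N^{1-o(1)}$, so $\lambda_n\sim\frac23\log N$. In (a), $n\ge n_1$ eventually. Then $\cE$ is the larger of the last two expressions in \eqref{eq:regimes}, which gives $r$.

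In (b) and (c), $n=o(n_1)$, and $\bar\ell=\log(3\Lambda/(2\log N))+o(1)$ stays away from zero. Hence $H(\lambda_n)\sim H(\frac23\log N)$. Substitute this into the exact constants of Theorems~\ref{thm:eval} and~\ref{thm:learn}.

For (d), we have $H(\bl)\le\eta/\lambda_n$ once $\lambda_n\ge eb$. Also $\tau\bl^{-3}\to0$, since $\tau\to0$ along any subsequence on which $\bl$ is bounded. So $\eta=o(\log N)$ suffices. Part (c), applied along a subsequence, shows that it is necessary. \qed

\subsubsection{Proof of Proposition~\ref{prop:direct}}
Define $\rho$, $\nu$ and $m=N/\bl$ from the new $\bl$. Then $\tau^2=1/(N\nu)=1/(m\rho)\le1$, with equality if $\bl<\Lambda$. So Lemmas~\ref{lem:slope}, \ref{lem:modulus} and~\ref{lem:pair} apply.

The empirical distribution function $\hat F$ has variance at most $F(t)/N$ at $t$. Hence $\E D(\hat F,F)^2\le1/(N\nu)=\tau^2$. Projecting and truncating as before gives the upper bound.

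For the lower bound, the pair of Lemma~\ref{lem:pair} satisfies
\[
N\,\KL(F_{v_0}\|F_{v_0+\Delta})\le\frac{2m\Delta^2}{v_0+\Delta}\le C
\]
in both cases. Shrink $\Delta$ by a constant factor and use the two-point argument above. \qed

\subsubsection{Proof of Proposition~\ref{prop:plugin}}
Use the family $F_v$ with $\bl=\log^2N$. Let $X=x_1$, let $A$ be uniform, and let $Y(a)\sim F_{v(a)}$ with $v(a)=c_1(a-\pi(x_1))^2$. By Lemma~\ref{lem:rare}(a), $\QD(\pi)=q(0)\ge1+1/\Lambda$.

Write the weighted empirical law as $\hat p\hat V+(1-\hat p)\hat U$, where $\hat V$ is supported on $[0,1/\bl]$ and $\hat U$ on $[1,M]$. Consider the sums of $K((A_i-\pi(x_1))/h)$ over the low observations and over the high observations. Their means have order $Nh^3/\bl\to\infty$ and $Nh$, and their variances are at most a constant times their means. Therefore $\hat p\ge N^{-2/5}/\log^3N$ with probability tending to one.

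Given the doses and the component labels, $\hat U$ is a weighted empirical law of independent draws from $U$. Its largest weight is $O_P(1/(Nh))$. Symmetrization and L\'evy's inequality give $\|\hat U-U\|_\infty=O_P((Nh)^{-1/2})$. So $\|\hat U-U\|_\infty\le b/\bl$ with probability tending to one.

On these events, $\hat U$ and $\hat V$ are stochastically dominated by $U$ and $V$ shifted up by $1/\bl$. Hence $\hat Q^h_{\mathrm{DRO}}(\pi)\le q(\bl\hat p)+1/\bl$. Fix $\beta'\in(2/5,\beta)$ and apply Lemma~\ref{lem:rare}(b) with $\lambda=\beta'\log N$. For large $N$, its weight satisfies $v/\bl\le N^{-\beta'}\le\hat p$. Since $q$ is nonincreasing,
\[
\QD(\pi)-\hat Q^h_{\mathrm{DRO}}(\pi)\ge H(\beta'\log N)-\frac1{\log^2N}.
\]
Finally, $H(\beta'\log N)$ is a positive constant divided by $\log N$. \qed

\end{document}
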